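# Exactness of Penalized Epigraph Lifting by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *penalized epigraph lifting* of a trained neural network with unrestricted weights. Lage, Wong and Ehrhardt showed that, for Lipschitz activations, this relaxation equals the network once the penalty reaches an explicit threshold. Their proof tightens the layers of a minimizer in reverse order and follows each correction through all later layers. We obtain the same threshold from *one triangle inequality and one telescoping sum*, applied to an arbitrary feasible point. The argument uses no minimizer, corrects no layer and never composes two layers. We also show that the threshold is sharp, and we deduce an exactness result for least-squares residual regularizers.

## 1 Introduction

Reconstruction with a learned prior leads to problems of the form

$$
\min_x\ \{D(x)+\lambda R(x)\},\tag{P}
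$$

where $D$ measures the data misfit, $\lambda>0$, and $R$ is a network with fixed weights. Lage, Wong and Ehrhardt [1] turn each layer output into a variable, allow it to exceed the value prescribed by the layer, and charge a price $\rho_\ell$ per unit of excess. Minimizing over these variables gives a function $G_{\boldsymbol\rho}\le R$. The core of their main result [1, Proposition 1] is *finite exactness*: $G_{\boldsymbol\rho}=R$ as soon as $\boldsymbol\rho$ reaches a threshold $\bar{\boldsymbol\rho}$ computed from the weights.

**Correction versus comparison.** One way to prove exactness is to transform a lifted point into the forward pass without raising the objective. This takes some bookkeeping, because correcting one layer disturbs all the later ones. We leave the lifted point where it is and only measure its distance to the forward pass.

### 1.1 Related Work

**Epigraph relaxations.** For monotone layers no penalty is needed. This has been used for input convex neural networks (ICNNs) [2, 3] and for layered mixed norms [4]. For weights of arbitrary sign, the closest work is [1], whose proof is a backward induction over the layers with a forward perturbation estimate inside each step.

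**Exact penalties in network training.** Cui, He and Pang [5] apply exact penalization to the layer equations of a deep network. Liu, Liu and Chen [6] use the same epigraph constraints and linear penalty as [1] to train leaky ReLU networks. Their Lemma 9 also proceeds by backward induction, constructing descent directions on a bounded level set. Jin, Wang and Chen [7] treat general compositions using compact level sets and directional derivatives. These works also cover stationary points and variable weights, which lie outside the result considered here.

**Error bounds.** Our ingredients are classical. A penalty is exact when it dominates the distance to the constraint set times a Lipschitz constant of the objective [8, Proposition 2.4.3]. Bounding a final error by a weighted sum of local defects is the discrete Grönwall argument, familiar from one-step methods for differential equations [9]. We borrow both ideas, but invoke neither result.

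**Slack as an increment.** Let $d_\ell$ be the $\ell_1$ distance between a lifted point and the forward pass at layer $\ell$. Let $s_\ell\ge0$ be the slack of that layer and $k_\ell$ its Lipschitz constant. The triangle inequality gives

$$
\mathbf 1^\top s_\ell\ \ge\ d_\ell-k_\ell d_{\ell-1}.
$$

Our observation is that the thresholds of [1] satisfy $\bar\rho_{\ell-1}=k_\ell\bar\rho_\ell$, so they are precisely the weights that make these inequalities telescope. The penalty is therefore at least $\bar\rho_Ld_L$, which bounds the possible decrease of the output.

**Contributions.**

- We prove Proposition 1 of [1] with its original constants, reducing finite exactness to the two lines (7) and (8). The three remaining properties already have short proofs in [1], which we include for completeness.
- We show that the threshold cannot be lowered in terms of the same norms (Remark 2).
- We deduce an explicit threshold for least-squares residual (LSR) regularizers, a case left outside the theory in [1, Remark 3] (Corollary 2).

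## 2 Exactness of the Lifting

### 2.1 Network and forward pass

Given an input $x$, the layers and the forward pass are

$$
f_\ell(v)=\sigma_\ell(W_\ell v+U_\ell x+b_\ell),\qquad y_0=x,\qquad y_\ell=f_\ell(y_{\ell-1}),\qquad \ell=1,\dots,L,\tag{1}
$$

where each $\sigma_\ell:\mathbb R\to\mathbb R$ acts componentwise. The regularizer is $R(x)=g(y_L)$ for a real-valued output map $g$, which may depend on $x$. Two output maps occur in [1]:

$$
g(v)=V^\top v+c,\tag{2a}
$$

$$
g(v)=V^\top\sigma_{L+1}(W_{L+1}v+b_{L+1}).\tag{2b}
$$

The network of [1] is defined with (2a), while its threshold and proof refer to (2b). A general $g$ lets us treat both at once.

### 2.2 Penalized lifting

For $\boldsymbol z=(z_1,\dots,z_L)$, set $z_0=x$ and define the *slacks* $s_\ell=z_\ell-f_\ell(z_{\ell-1})$. We call $\boldsymbol z$ *feasible* if $s_\ell\ge0$ for all $\ell$. Inequalities between vectors or matrices are entrywise. For $\boldsymbol\rho=(\rho_1,\dots,\rho_L)\ge0$, let

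$$
J_{\boldsymbol\rho}(\boldsymbol z)=g(z_L)+\sum_{\ell=1}^L\rho_\ell\,\mathbf 1^\top s_\ell,
\qquad
G_{\boldsymbol\rho}(x)=\inf_{\boldsymbol z\text{ feasible}}J_{\boldsymbol\rho}(\boldsymbol z).\tag{3}
$$

The infimum may equal $-\infty$. This is the lifted regularizer of [1], with the constant $c$ retained in the objective. The activations in [1] are convex, but we do not need this assumption.

### 2.3 Theoretical properties

We write $\|W\|_{1\to p}$ for the operator norm from $\ell_1$ to $\ell_p$. Empty products equal $1$.

**Proposition 1** (Lage, Wong and Ehrhardt [1]). *For every input $x$, the following hold.*

1. **Lower bound.** *Every $\boldsymbol\rho\ge0$ gives $G_{\boldsymbol\rho}(x)\le R(x)$.*

2. **Dependence on the penalty.** *The function $\boldsymbol\rho\mapsto G_{\boldsymbol\rho}(x)$ is concave and componentwise nondecreasing. In particular, this holds along $\rho_1=\dots=\rho_L=\rho$.*

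3. **Finite exactness.** *Let all activations be $L_\sigma$-Lipschitz, and let $g$ be $\kappa$-Lipschitz for $\|\cdot\|_1$. Set*
$$
k_j=L_\sigma\|W_j\|_{1\to1},\qquad \bar\rho_\ell=\kappa\prod_{j=\ell+1}^{L}k_j.\tag{4}
$$
*If $\rho_\ell\ge\bar\rho_\ell$ for $\ell=1,\dots,L$, then $G_{\boldsymbol\rho}(x)=R(x)$.*

4. **Monotone networks.** *Let $g$ be given by (2a) or (2b). If all activations are nondecreasing, all $W_\ell\ge0$, and $V\ge0$, then $G_{\boldsymbol\rho}(x)=R(x)$ for every $\boldsymbol\rho\ge0$.*

By Hölder's inequality, Property 3 applies with $\kappa=\|V\|_\infty$ for (2a), and with $\kappa=\|V\|_\infty L_\sigma\|W_{L+1}\|_{1\to1}$ for (2b). Neither value depends on $x$. For (2b) and a common penalty $\rho$, the condition becomes

$$
\rho\ \ge\ \max_{1\le\ell\le L}\Big\{\|V\|_\infty\,L_\sigma^{L-\ell+1}\prod_{j=\ell+1}^{L+1}\|W_j\|_{1\to1}\Big\},\tag{5}
$$

which is exactly the threshold in [1, Eq. (4)]. The proof is in Appendix A.

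**Remark 1 (Conventions).** The hypothesis $V\ge0$ in Property 4 appears in the proof in [1], though not in the statement. It cannot be dropped: a ReLU network of width one with all $W_\ell=1$ and $V=-1$ has $G_{\boldsymbol 0}=-\infty$.

The proof in [1] also carries an unpenalized output variable $u=\sigma_{L+1}(W_{L+1}z_L+b_{L+1})$, which we have substituted into (2b). Relaxing this equality to $u\ge\sigma_{L+1}(W_{L+1}z_L+b_{L+1})$ leaves the infimum unchanged if $V\ge0$, and makes it $-\infty$ otherwise.

**Remark 2 (Sharpness).** Take layers of width one, all activations equal to $t\mapsto L_\sigma t$ with $L_\sigma>0$, all $W_j>0$, and $V<0$ in (2a) or (2b). Then $z_\ell-y_\ell=k_\ell(z_{\ell-1}-y_{\ell-1})+s_\ell$ and $g(z_L)-g(y_L)=-\kappa(z_L-y_L)$. Hence

$$
J_{\boldsymbol\rho}(\boldsymbol z)=R(x)+\sum_{\ell=1}^L(\rho_\ell-\bar\rho_\ell)s_\ell .
$$

The slacks can take any nonnegative values, so $G_{\boldsymbol\rho}(x)=-\infty$ if even one $\rho_\ell$ is below $\bar\rho_\ell$.

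### 2.4 Least-squares residual regularizers

The LSR regularizer $R(x)=\frac\alpha2\|x-N(x)\|_2^2$, with $\alpha>0$ and a denoiser $N(x)=By_L+b$, corresponds to

$$
g(v)=\tfrac\alpha2\|x-Bv-b\|_2^2 .
$$

This map is in general not Lipschitz, but its truncations are. Only a level set matters for minimization, a fact also used in [6, 7].

**Corollary 2 (LSR exactness).** *Let the activations be $L_\sigma$-Lipschitz and let $M>0$. Define $\bar{\boldsymbol\rho}$ by (4) with $\kappa=\sqrt{2\alpha M}\,\|B\|_{1\to2}$. For all $\boldsymbol\rho\ge\bar{\boldsymbol\rho}$ and all $x$,*

$$
\min\{R(x),M\}\le G_{\boldsymbol\rho}(x)\le R(x).\tag{6}
$$

*If moreover $D\ge0$ and $\lambda M>D(x_0)+\lambda R(x_0)$ for some $x_0$, then $D+\lambda G_{\boldsymbol\rho}$ has the same infimum and the same global minimizers as (P).*

For nonnegative data terms, one evaluation of the objective thus suffices to choose an exact penalty. The proof is in Appendix B.

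## 3 Conclusion

The exactness thresholds of the penalized epigraph lifting are the weights for which the layerwise triangle inequalities telescope. This replaces the nested backward and forward passes of the earlier proof by a single sum, with no loss in the constants. The argument concerns values and global minimizers. It makes no claim about which stationary point an algorithm for the lifted problem will reach.

# Supplementary Materials

## A Proof of Proposition 1

**1. Lower bound.** The forward pass $\boldsymbol y$ has zero slacks, so $G_{\boldsymbol\rho}(x)\le J_{\boldsymbol\rho}(\boldsymbol y)=R(x)$. For Properties 3 and 4 it therefore suffices to show that $J_{\boldsymbol\rho}(\boldsymbol z)\ge R(x)$ for every feasible $\boldsymbol z$.

**2. Dependence on the penalty.** Feasibility does not involve $\boldsymbol\rho$. For each feasible $\boldsymbol z$, the map $\boldsymbol\rho\mapsto J_{\boldsymbol\rho}(\boldsymbol z)$ is affine and nondecreasing. An infimum of such maps is concave and nondecreasing.

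**3. Finite exactness.** Let $\boldsymbol z$ be feasible and set $d_\ell=\|z_\ell-y_\ell\|_1$, so that $d_0=0$. By (1), $f_\ell$ is $k_\ell$-Lipschitz for $\|\cdot\|_1$. Since $s_\ell\ge0$ and $y_\ell=f_\ell(y_{\ell-1})$, the triangle inequality gives

$$
\mathbf 1^\top s_\ell=\|z_\ell-f_\ell(z_{\ell-1})\|_1\ \ge\ d_\ell-\|f_\ell(y_{\ell-1})-f_\ell(z_{\ell-1})\|_1\ \ge\ d_\ell-k_\ell d_{\ell-1}.\tag{7}
$$

By (4), read also for $\ell=0$, we have $k_\ell\bar\rho_\ell=\bar\rho_{\ell-1}$ and $\bar\rho_L=\kappa$. Using $\rho_\ell\mathbf 1^\top s_\ell\ge\bar\rho_\ell\mathbf 1^\top s_\ell$ and then (7),

$$
\sum_{\ell=1}^L\rho_\ell\,\mathbf 1^\top s_\ell\ \ge\ \sum_{\ell=1}^L\big(\bar\rho_\ell d_\ell-\bar\rho_{\ell-1}d_{\ell-1}\big)\ =\ \kappa\,d_L\ \ge\ g(y_L)-g(z_L).\tag{8}
$$

Adding $g(z_L)$ gives $J_{\boldsymbol\rho}(\boldsymbol z)\ge R(x)$.

**4. Monotone networks.** The maps $f_\ell$ and $g$ are now nondecreasing. Let $\boldsymbol z$ be feasible. Starting from $z_0=y_0$, induction gives $z_\ell\ge f_\ell(z_{\ell-1})\ge f_\ell(y_{\ell-1})=y_\ell$. Hence $J_{\boldsymbol\rho}(\boldsymbol z)\ge g(z_L)\ge g(y_L)=R(x)$. ∎

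## B Proof of Corollary 2

**1. The bounds.** The function $t\mapsto\min\{\alpha t^2/2,M\}$ is $\sqrt{2\alpha M}$-Lipschitz, and $v\mapsto\|x-Bv-b\|_2$ is $\|B\|_{1\to2}$-Lipschitz for $\|\cdot\|_1$. Their composition $\min\{g,M\}$ is therefore $\kappa$-Lipschitz. By Property 3, the lifting with this output map has value $\min\{R(x),M\}$. Since $g\ge\min\{g,M\}$, the lower bound in (6) follows. The upper bound is Property 1.

**2. Minimizers.** By (6), the functions $D+\lambda G_{\boldsymbol\rho}$ and $D+\lambda R$ agree on $\{R\le M\}$. This set contains $x_0$ because $D\ge0$. Outside it, both functions are at least $\lambda M$, which exceeds their common value at $x_0$. Their infima and minimizers therefore coincide. ∎
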